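# Exact Limits of Location Factor Recovery in Hierarchical Gamma Process Tensor Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparse tensor model of Tillinghast, Wang and Zhe describes each node by $R_1$ location factors and $R_2$ sociability factors, and leaves the split to the user. We determine how much of the location information any method can recover. The data are drawn from the model with fixed numbers of factors, a fixed kernel and positive noise, and the box of locations grows. A location counts as recovered if, after one common rigid motion, its error is negligible relative to the box. With the RBF kernel and log-sociability inputs used in the model's implementation, the largest recoverable fraction of the active nodes is exactly
$$\min\Big\{1,\frac{R_1+R_2}{2R_2}\Big\}\quad\text{if }R_1\ge2,\qquad\qquad 0\quad\text{if }R_1=1.$$
The impossibility holds even when all sociabilities are revealed. A polynomial-time algorithm that knows the hyperparameters attains the limit. For $2\le R_1<R_2$, we show that the boundary between recoverable and lost nodes is described, with exact constants, by continuum percolation in dimension $R_1+R_2$. We also show that the loss is avoidable: if the model uses a Matérn kernel, the recoverable fraction is one for every split.

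## 1 Introduction

A tensor factorization is often used to describe the nodes as well as to predict entries. Tillinghast, Wang and Zhe (2022) designed a model for this purpose. Hierarchical Gamma processes (HΓPs) give each node $R_2$ sociability factors, which decide which entries are present, and $R_1$ location factors, which stand for its intrinsic properties. A Gaussian process (GP) maps both kinds of factors to the entry values. The authors prove that the sampled tensors are asymptotically sparse. They present the free choice of $(R_1,R_2)$, and the interpretability that comes with it, as the main gain over earlier sparse models.

However, sparsity does not tell us whether the factors can be learned. The locations do not affect which entries are present, so they must be read from the values. In the limit that gives sparsity, the locations spread over a growing box while the kernel stays fixed. Moreover, the implementation feeds the logarithms of the sociabilities to the GP, and under an HΓP these logarithms are widely dispersed. A node can therefore have many observed entries and yet be almost uncorrelated with every other node.

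We find the exact cost of these effects, for data drawn from the model with fixed hyperparameters and positive noise. Consider a positive radial kernel that decays like $\exp(-c_0t^\gamma)$ with $0<\gamma\le2$, and log-sociability inputs. Ask for the locations up to a rigid motion, with error negligible relative to the box. The best possible fraction of recovered nodes is $\min\{1,(R_1+R_2)/(\gamma R_2)\}$ when $R_1\ge\gamma$, and zero otherwise. For the RBF kernel, $\gamma=2$, so nearly all locations can be recovered if and only if $R_1\ge\max\{2,R_2\}$. Within this class of kernels, every split allows nearly full recovery if and only if $\gamma\le1$.

We also identify the nodes that are lost. When the fraction lies strictly between zero and one, they are the nodes whose sociabilities fall below a critical level. Well below that level, the posterior of a typical node's location converges to its prior, even if all other factors are known. At the critical level, the recoverable proportion is a continuum percolation probability. One algorithm, based on empirical covariances and shortest paths, attains both the overall fraction and this critical proportion.

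## 2 Background

**Notation and Settings.** We fix the number of modes $K\ge2$, the integers $R_1,R_2\ge1$ and a noise level $\sigma>0$. We abbreviate
$$d=R_1,\quad m=R_2,\quad R=d+m,\quad \Omega=[0,\alpha]^d,\quad a=\alpha^d,\quad \ell=\log a.$$
Limits are taken as $\alpha\to\infty$, and "w.h.p." means with probability tending to one. The Euclidean norm is $|\cdot|$. Positive constants $c,C$ do not depend on $\alpha$. Inequalities between vectors are coordinatewise.

**Sparse Tensor Process.** We use the sparse tensor-variate process of Tillinghast et al. (2022, Sec. 3.1), written in terms of its atoms. The modes are independent. In each mode, the nodes form a Poisson process of pairs $(\theta,w)\in\Omega\times(0,\infty)$ with intensity $d\theta\,w^{-1}e^{-w}dw$. The vector $\theta$ holds the location factors. Given $w$, the node has independent sociabilities $v_1,\dots,v_m$, each Gamma distributed with shape $w$ and rate one. Given the nodes, the entries $\mathbf i=(i_1,\dots,i_K)$ are present independently, with probabilities
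$$1-\exp\Big(-\sum_{r=1}^m\prod_{k=1}^K v^k_{i_kr}\Big).\tag{1}$$
Let $\mathcal S$ be the set of present entries. A node is *active* if it occurs in $\mathcal S$, and mode $k$ has $D_k$ active nodes. We label nodes by decreasing $w$, so labels carry no information about locations.

**Entry Values.** Each node supplies an input $u\in\mathbb R^R$ to the GP. The source uses two versions, and we treat both.

- *Log inputs:* $u=(\theta,z)$ with $z_r=-\log v_r$. The algorithm of Tillinghast et al. (2022, Sec. 4) uses the softmax parameters of the normalized sociabilities. These equal $-z$ up to a shift common to the mode, so they give the same distances.
- *Raw inputs:* $u=(\theta,\omega)$, where $\omega\in[0,1]^m$ holds the normalized sociabilities, as in their Sec. 3.2.

Put $x_{\mathbf i}=(u^1_{i_1},\dots,u^K_{i_K})$. Given the nodes and $\mathcal S$, the values $y=(y_{\mathbf i})_{\mathbf i\in\mathcal S}$ follow the exact GP law
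$$y\sim\mathcal N(0,\Sigma),\qquad \Sigma=\mathbf K+\sigma^2\mathbf I,\qquad \mathbf K_{\mathbf i\mathbf j}=\kappa(|x_{\mathbf i}-x_{\mathbf j}|).$$
Throughout, $\kappa$ is a fixed, continuous, strictly positive function that defines a covariance on $\mathbb R^{KR}$ and satisfies
$$\kappa(0)=1,\qquad -\log\kappa(t)\sim c_0t^\gamma\ \ (t\to\infty),\qquad c_0>0,\quad 0<\gamma\le2.\tag{2}$$
The RBF kernel has $\gamma=2$. Every Matérn kernel has $\gamma=1$.

## 3 Recovery Limits

By symmetry we study mode 1. Let $\mathcal A$ be its set of active nodes and $D=|\mathcal A|$. The values depend on the locations only through their distances, so we allow a rigid motion. For estimates $\hat\theta_i\in\mathbb R^d$ and a set $\mathcal C\subseteq\mathcal A$, define
$$\Lambda_\epsilon(\mathcal C)=\max_T\ \#\{i\in\mathcal C:|T\hat\theta_i-\theta_i|\le\epsilon\alpha\},$$
where $T$ ranges over the isometries of $\mathbb R^d$.

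Our impossibility results allow side information. Let $\mathcal F$ be generated by all weights $w$ and $v$, the set $\mathcal S$, the locations in modes $2,\dots,K$, and an independent random seed. An *estimator* is any measurable function of $(\mathcal F,y)$. Given $\mathcal F$, the locations in mode 1 are independent and uniform on $\Omega$. Our algorithm uses only $(\mathcal S,y)$ and the hyperparameters.

### 3.1 The Recoverable Fraction

**Theorem 3.1.** *Assume (2). Define*
$$p=\begin{cases}0,&R_1<\gamma,\\[2pt] \min\Big\{1,\dfrac{R_1+R_2}{\gamma R_2}\Big\},&R_1\ge\gamma,\ \text{log inputs},\\[6pt] 1,&R_1\ge\gamma,\ \text{raw inputs}.\end{cases}$$

*(i) For every estimator and every $\epsilon=\epsilon_\alpha\to0$, we have $\Lambda_\epsilon(\mathcal A)\le(p+o_P(1))D$.*

*(ii) For some $\epsilon=\epsilon_\alpha\to0$, the algorithm of Section 4 achieves $\Lambda_\epsilon(\mathcal A)\ge(p-o_P(1))D$.*

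All proofs are in the Appendix. As an example, take the RBF kernel, log inputs and $R_1+R_2=11$, the total used in the source's study of the split.

| $R_1$ | 1 | 2 | 3 | 4 | 5 | 6 to 10 |
|---|---|---|---|---|---|---|
| $p$ | 0 | 11/18 | 11/16 | 11/14 | 11/12 | 1 |

With a Matérn kernel, every value of $p$ in this table becomes one.

To see where the formula comes from, define the *height* of a node and the *detection radius*,
$$h_i=\|z_i\|_1=\sum_r|\log v_{ir}|,\qquad \rho=\Big(\frac{(K-1)\ell}{2c_0}\Big)^{1/\gamma}.\tag{3}$$
Two typical slices of the tensor have $a^{K-1+o(1)}$ observed positions in common. Their correlation is therefore visible when their inputs are within about $\rho$. A node of height $h\gg\rho$ has about $\rho^R/h^m$ neighbors in this range, so it is usually isolated when $h\gg\ell^{R/(\gamma m)}$. Under the HΓP, $\log h_i/\log\ell$ is asymptotically uniform on $[0,1]$ over the active nodes. This turns the critical exponent $R/(\gamma m)$ into a fraction of nodes.

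When $R_1=1<\gamma$, a second obstruction appears. Long empty intervals cut the line into pieces whose order cannot be determined.

### 3.2 The Nodes That Are Lost

Above the critical height, a typical node has many entries, but they carry asymptotically no information about its location.

**Theorem 3.2.** *Assume (2) and log inputs, and let $R/(\gamma R_2)<b<1$. Choose $I$ uniformly among the active nodes of height greater than $\ell^b$. Then $I$ occurs in at least $a^{K-1-o(1)}$ entries w.h.p. Nevertheless, the conditional law of $\theta_I$ given $I$, $\mathcal F$, $y$ and all other locations has expected total variation distance $o(1)$ from the uniform law on $\Omega$.*

Next we resolve the transition itself. Join the points of a Poisson process of intensity $\beta$ in $\mathbb R^R$ when their distance is at most one. Let $\Theta(\beta)$ be the probability that a point added at the origin lies in an infinite component. It vanishes below a critical value $\beta_c\in(0,\infty)$ and is positive above it (Penrose, 2003). Give node $i$ the score
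$$\beta_i=\frac{(m-1)!\,\rho^R}{h_i^m}.$$

**Theorem 3.3.** *Assume (2), log inputs, $R_1\ge\gamma$ and $R_1+R_2<\gamma R_2$. Fix $0<\beta_-<\beta_+<\infty$, and let $\mathcal W=\{i\in\mathcal A:\beta_-\le\beta_i\le\beta_+\}$. Then*
$$\frac{\mathbb E|\mathcal W|}{a}\to\frac1{R_2}\int_{\beta_-}^{\beta_+}\frac{d\beta}{\beta}.$$
*For every estimator and every $\epsilon=\epsilon_\alpha\to0$,*
$$\limsup_{\alpha\to\infty}\frac{\mathbb E\Lambda_\epsilon(\mathcal W)}{a}\le\frac1{R_2}\int_{\beta_-}^{\beta_+}\Theta(\beta)\frac{d\beta}{\beta}.$$
*For some $\epsilon_\alpha\to0$, the algorithm of Section 4 attains the right side in the limit.*

## 4 Algorithm

The algorithm estimates the covariance between slices, keeps the pairs whose covariance stands above the noise, and embeds the resulting graph. The embedding is a form of landmark Isomap (de Silva and Tenenbaum, 2003). Put
$$H=\ell/\log\ell,\qquad n_0=a^{K-1}e^{-3H},\qquad \eta_0=a^{-(K-1)/2}e^{2H}.$$
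Note that $e^H=a^{o(1)}$, while $e^H$ exceeds every fixed power of $\ell$.

First, for distinct $i,j\in\mathcal A$, let $J_{ij}$ be the set of tuples $\mathbf q=(i_2,\dots,i_K)$ for which both $(i,\mathbf q)$ and $(j,\mathbf q)$ are present. Join $i$ and $j$ if $|J_{ij}|\ge n_0$ and
$$\hat\kappa_{ij}:=\frac1{|J_{ij}|}\sum_{\mathbf q\in J_{ij}}y_{(i,\mathbf q)}\,y_{(j,\mathbf q)}\ge2\eta_0.$$
Let $\hat d(i,j)$ be $\rho$ times the distance in this graph.

Second, draw $d+1$ entries independently and uniformly from $\mathcal S$. Their mode-1 nodes $j_0,\dots,j_d$ are the *anchors*. For $i\in\mathcal A$, form $\hat b(i)\in\mathbb R^d$ with coordinates
$$\hat b_s(i)=\tfrac12\big(\hat d(j_0,j_s)^2+\hat d(j_0,i)^2-\hat d(j_s,i)^2\big).$$
Let $\hat B$ be the symmetric matrix with columns $\hat b(j_1),\dots,\hat b(j_d)$, and output $\hat\theta_i=\hat B^{-1/2}\hat b(i)$. If a required distance is infinite or $\hat B$ is not positive definite, output $\hat\theta_i=0$.

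**Complexity.** The covariances take $O(D|\mathcal S|)$ arithmetic operations. The distances need $d+1$ breadth-first searches, each of cost $O(D^2)$. The GP covariance matrix is never formed.

## 5 Related Work

Sparse models based on completely random measures were introduced for graphs by Caron and Fox (2017) and extended to tensors by Tillinghast and Zhe (2021) and Tillinghast et al. (2022). The theory in this line concerns the pattern of present entries. Caron, Panero and Rousseau (2023) give growth rates and degree laws for graphs. Wang et al. (2022) bound the sparsity ratio of the single-level Gamma tensor process. In graph models such as that of Todeschini, Miscouridou and Caron (2020), locations are unidentifiable labels. They become estimation targets only when a GP takes them as inputs. We know of no earlier recovery guarantee or impossibility result for them. The $\log\log$ growth in our Lemma A.2 parallels the known growth of the number of clusters in hierarchical Dirichlet processes (Teh and Jordan, 2010).

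Our problem is also a GP latent variable problem (Lawrence, 2005). The closest theory we know is that of Whiteley, Gray and Rubin-Delanchy (2022), who recover latent geometry from empirical covariances. They assume a fixed compact latent space, independent random fields and a fully observed matrix. Here the latent domain grows, there is one field, and the entries are sampled very unevenly. Comparing two rows on their shared columns is a standard idea in collaborative filtering; see Lee et al. (2016).

Recovery of positions from an observed random graph is studied by Arias-Castro et al. (2021) and Díaz, McDiarmid and Mitsche (2020), and on the line by Chen, Kannan and Khanna (2020). Dubin, Gorski and Michelen (2026) study the geometry of the giant component above the percolation threshold. Our comparison of graph distance with Euclidean distance follows the chaining argument of Arias-Castro et al. Percolation as an obstruction to inference appears in Sankararaman and Baccelli (2018), for community labels at known positions. Our achievability proof at the critical height uses a theorem of Penrose and Pisztora (1996). In our setting no geometric graph is observed, so the impossibility proofs must control every use of the Gaussian values.

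## 6 Conclusion

We have determined the fraction of location vectors that can be recovered in the HΓP tensor model with a fixed kernel satisfying (2). With the RBF kernel and log inputs, the split between the two kinds of factors decides whether nearly all locations can be learned. A Matérn kernel removes this constraint.

The results have a definite scope. They are asymptotic, and the fractions emerge on the scale $\log\log a$, so they are not numerical forecasts for benchmark data. They count nodes: when $R_1\ge\gamma$, the lost nodes hold a vanishing share of the entries (see the proof of Lemma B.2). We have not treated kernels whose bandwidth grows with the box, or a fixed number of random Fourier features.

# Appendix

We repeatedly use the Mecke formula: the expected number of Poisson points with a given property is the integral, against the intensity, of the probability that an added point has that property. We also use the following consequence of (2) and (3). For each fixed $t>0$,
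$$\inf_{s\le t\rho}\kappa(s)=a^{-t^\gamma(K-1)/2+o(1)},\qquad \sup_{s\ge t\rho}\kappa(s)=a^{-t^\gamma(K-1)/2+o(1)}.\tag{4}$$
The vector $z=-\log v$ and the height $h=\|z\|_1$ are used for both kinds of input.

## A Properties of the Sampled Nodes

**Lemma A.1.** *In each mode, the pairs $(\theta,z)$ form a Poisson process with intensity $g(z)\,d\theta\,dz$, where:*

1. *$g(z)\le C(1+\sum_rz_r)^{-m}$ if $\sum_rz_r\ge0$, and $g(z)\ge c(1+\|z\|_1)^{-m}$ if $z\ge0$.*
2. *$g(z)\sim(m-1)!\,\|z\|_1^{-m}$ as $\min_rz_r\to\infty$.*
3. *With $\bar v(z)=\sum_re^{-z_r}$, we have $\int\bar vg=m$ and $\int(1-e^{-t\bar v})g=\log(1+m\log(1+t))$ for $t\ge0$.*
4. *The mass of $g$ outside $\{z\ge0\}$ is at most $m$, and $\int_{\|z\|_1\le t}g\sim\log t$ as $t\to\infty$.*

*Proof.* Given $w$, each $z_r$ has density $\exp(-wz_r-e^{-z_r})/\Gamma(w)$. By the marking theorem,
$$g(z)=e^{-\bar v(z)}\int_0^\infty\frac{w^{m-1}}{\Gamma(1+w)^m}\,e^{-w(1+\sum_rz_r)}\,dw.$$
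Part 1 follows because $\Gamma(1+w)\ge1/2$ for $w\ge0$ and $\Gamma(1+w)\le1$ on $[0,1]$. Part 2 follows by rescaling $w$ and dominated convergence. For part 3, integrate $\mathbb E[\bar v\mid w]=mw$ and $\mathbb E[1-e^{-t\bar v}\mid w]=1-(1+t)^{-mw}$ against $w^{-1}e^{-w}dw$.

Outside $\{z\ge0\}$ we have $\bar v\ge1$, which gives the first claim of part 4. Inside, write $z=h\zeta$ with $\zeta$ in the unit simplex. Then $dz=h^{m-1}dh\,d\zeta$, and the simplex has $d\zeta$-measure $1/(m-1)!$. Parts 1 and 2 give $h^m\int g(h\zeta)\,d\zeta\to1$ by bounded convergence. Integrating in $h$ finishes the proof. ∎

Call a node *regular* if $h\le H$, *core* if $h\le\ell^{1/4}$, and *heavy* if $v_1\ge1$. Each mode has at least $ca$ heavy nodes w.h.p. Let $\mathcal E$ be the event that, in every mode, $D_k\le2a\log\ell$ and each cube of the unit grid contains at most $\ell$ active locations.

**Lemma A.2.**

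1. *W.h.p., every regular node occurs in at least $n_0$ entries, and $|J_{ij}|\ge n_0$ for all distinct regular nodes $i,j$ of mode 1.*
2. *Both $D_k$ and the number of regular nodes in mode $k$ are $(1+o_P(1))a\log\ell$. For fixed $0<b<1$, the number of nodes with $h\le\ell^b$ is $(b+o_P(1))a\log\ell$. Only $O_P(a)$ nodes violate $z\ge0$.*
3. *$\mathcal E$ holds w.h.p. On $\mathcal E$, for each fixed $\eta>0$,*
$$\max_{\mathbf i\in\mathcal S}\sum_{\mathbf j\in\mathcal S}(\mathbf K_{\mathbf i\mathbf j})^\eta\le C_\eta\ell^K.\tag{5}$$

*Proof.* **Step 1.** The counts by height and by sign are Poisson. Their asymptotics follow from Lemma A.1(4) and $\log H\sim\log\ell$.

Condition on the weights. Let $i,j$ be distinct regular nodes of mode 1, and let $\mathbf q$ consist of heavy nodes. By (1), $\mathbf q\in J_{ij}$ with probability at least $e^{-2H}/4$, independently over $\mathbf q$. The expected number of such tuples is at least $ca^{K-1}e^{-2H}\ge2n_0$. Chernoff's bound gives $\mathbb P(|J_{ij}|<n_0)\le e^{-n_0/4}$. A union bound over the $a^{2+o(1)}$ pairs, and symmetry between the modes, prove part 1. In particular $D_k\ge(1-o_P(1))a\log\ell$.

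**Step 2.** Given the weights, node $i$ is active with probability at most $1-e^{-t\bar v_i}$. Here $t$ is the product of the total sociabilities of the other modes, so $\mathbb Et=(ma)^{K-1}$. Lemma A.1(3) and Jensen's inequality give
$$\mathbb ED_k\le a\log\big(1+m\log(1+(ma)^{K-1})\big)=(1+o(1))a\log\ell.$$
Together with Step 1, this proves part 2.

**Step 3.** Given $\mathcal S$, the active locations are independent and uniform. If $D_k\le2a\log\ell$, a unit cube contains more than $\ell$ of them with probability at most $(2e\log\ell/\ell)^\ell=o(1/a)$. There are $O(a)$ cubes, so $\mathcal E$ holds w.h.p.

On $\mathcal E$, each unit grid cube of $\mathbb R^{dK}$ contains the locations of at most $\ell^K$ entries. Input distances are at least location distances, and $\kappa(t)\le Ce^{-ct^\gamma}$. Summing over cubes gives (5). ∎

## B Proof of Theorem 3.1(ii)

There is nothing to prove if $d<\gamma$, so assume $d\ge\gamma$.

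**Lemma B.1.** *Fix $0<\delta<1$. W.h.p., every edge $ij$ of the algorithm's graph has $|u_i-u_j|\le(1+\delta)\rho$, and any two distinct regular nodes with $|u_i-u_j|\le(1-\delta)\rho$ are adjacent.*

*Proof.* Condition on everything except $y$, and assume $\mathcal E$. By (5) with $\eta=1$, we have $\|\Sigma\|_{\rm op}\le C\ell^K$.

Suppose $n=|J_{ij}|\ge n_0$. The statistic $\hat\kappa_{ij}$ has mean $\kappa(|u_i-u_j|)$. It is a quadratic form in $2n$ Gaussian values, and its matrix has norm $1/(2n)$. Its deviation from the mean is therefore distributed as $\sum_{t=1}^{2n}\lambda_t(N_t^2-1)$, with independent standard normal $N_t$ and $|\lambda_t|\le C\ell^K/n$. Bernstein's inequality and $n_0\eta_0^2=e^H$ give
$$\mathbb P\big(|\hat\kappa_{ij}-\kappa(|u_i-u_j|)|>\eta_0\big)\le2\exp(-ce^H\ell^{-2K})=o(a^{-3}).$$
Hence, w.h.p., all these errors are at most $\eta_0$. Since $\eta_0=a^{-(K-1)/2+o(1)}$, the claim follows from (4) and Lemma A.2(1). ∎

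Let $\mathcal G$ be the set of $i\in\mathcal A$ that are joined to a core node by a path whose locations all lie within $\ell\rho$ of $\theta_i$.

**Lemma B.2.** *For each fixed $\delta>0$, w.h.p. every point of $\Omega$ is within $\delta\rho$ of a core location. Moreover, there is $\epsilon=\epsilon_\alpha\to0$ such that the algorithm satisfies $\Lambda_\epsilon(\mathcal G)=|\mathcal G|$ w.h.p.*

*Proof.* **Step 1: covering.** Divide $\Omega$ into equal cubes of diameter between $\delta\rho/2$ and $\delta\rho$. Each contains a Poisson number of core nodes, with mean at least $c\rho^d\log\ell\ge c\ell\log\ell$ because $d\ge\gamma$. There are $O(e^\ell)$ cubes, so w.h.p. none is empty.

**Step 2: distances.** Take $\delta<1/4$. Lemma B.1 gives $\hat d(i,j)\ge|\theta_i-\theta_j|/(1+\delta)$ for all $i,j$.

For core nodes $i,j$, subdivide the segment from $\theta_i$ to $\theta_j$ into the fewest steps of length at most $(1-4\delta)\rho$. Replace each intermediate point by a core node within $\delta\rho$. The sociability inputs of core nodes differ by $O(\ell^{1/4})=o(\rho)$, so consecutive nodes are equal or adjacent. Hence $\hat d(i,j)\le|\theta_i-\theta_j|/(1-4\delta)+\rho$.

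On $\mathcal E$, a simple path whose locations lie in a ball of radius $\ell\rho$ has $\ell^{O(1)}$ nodes. The upper bound therefore extends to all $i,j\in\mathcal G$, with an additive error $\ell^{O(1)}=o(\alpha)$. Since $\delta$ is arbitrary,
$$\max_{i,j\in\mathcal G}\big|\hat d(i,j)-|\theta_i-\theta_j|\big|=o_P(\alpha).\tag{6}$$

**Step 3: anchors.** A tuple of heavy nodes is present with probability at least $1-e^{-1}$, so $|\mathcal S|\ge ca^K$ w.h.p. By (1) and Lemma A.1(3), the expected number of entries whose first node is not core is at most
$$a^Km^{K-1}\int_{\|z\|_1>\ell^{1/4}}\bar vg=o(a^K).$$
On $\mathcal E$, no node occurs in more than $(2a\log\ell)^{K-1}=o(a^K)$ entries. Thus the anchors are distinct core nodes w.h.p. Their choice does not involve locations. Given that they are distinct, their locations are therefore independent and uniform.

**Step 4: coordinates.** Let $A$ have columns $\theta_{j_s}-\theta_{j_0}$. For distinct anchors, $A/\alpha$ is almost surely invertible and has a law that does not depend on $\alpha$. By (6) and polarization, uniformly over $i\in\mathcal G$,
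$$\hat B=A^\top A+o_P(\alpha^2),\qquad \hat b(i)=A^\top(\theta_i-\theta_{j_0})+o_P(\alpha^2).$$
Hence $\hat\theta_i=(A^\top A)^{-1/2}A^\top(\theta_i-\theta_{j_0})+o_P(\alpha)$ uniformly over $\mathcal G$. The matrix $(A^\top A)^{-1/2}A^\top$ is orthogonal, so any $\epsilon_\alpha$ that tends to zero slowly enough will do. ∎

It remains to bound $|\mathcal G|$ from below. Suppose first that the inputs are raw or that $\gamma\le1$. The sociability input of every regular node then has norm $o(\rho)$. By Lemmas B.1 and B.2, every regular node equals or is adjacent to a core node w.h.p. Thus $|\mathcal G|=(1-o_P(1))D$, as required.

Now take log inputs and $\gamma>1$. Then $p>1/\gamma$, and we fix $b\in(1/\gamma,p)$. For $\theta\in\Omega$, put
$$V_\theta=\{(\theta',z):\theta'\in\Omega,\ |\theta'-\theta|\le\ell\rho/2,\ z\ge0,\ \|z\|_1\le\ell^b\}.$$
Let $E_\theta$ be the event that every point of $V_\theta$ is within $\rho/4$ of the input of a regular node.

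**Lemma B.3.** *We have $\inf_\theta\mathbb P(E_\theta)\to1$. W.h.p., the following holds for all $\theta$ such that $E_\theta$ occurs: each node $j$ with $u_j\in V_\theta$ is joined to a core node by a path whose locations lie within $\rho/4$ of $\theta_j$.*

*Proof.* Choose a $\rho/8$-net of $V_\theta$ with $\ell^{O(1)}$ points. For a net point $(\theta',z')$, consider the points $(\theta'',z'')$ with
$$\theta''\in\Omega,\quad |\theta''-\theta'|\le\rho/16,\quad z''\ge z',\quad |z''-z'|\le\rho/16.$$
This set has volume at least $c\rho^R$, and its heights are at most $2\ell^b\le H$. By Lemma A.1(1), its intensity mass is at least $c\ell^{R/\gamma-bm}$. The exponent is positive, so a union bound over the net proves the first claim.

For the second claim, place points on the segment from $u_j$ to $(\theta_j,0)$ at spacing at most $\rho/4$. The segment lies in $V_\theta$. Replace each point by a regular node within $\rho/4$, using $j$ for the first point and a core node, from Lemma B.2, for the last. Consecutive nodes are within $3\rho/4$, so they are equal or adjacent by Lemma B.1. ∎

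Adding a node cannot destroy $E_\theta$. By the Mecke formula, the expected number of nodes with $z_i\ge0$ and $h_i\le\ell^b$ for which $E_{\theta_i}$ fails is $o(a\log\ell)$. Lemmas A.2 and B.3 now give $|\mathcal G|\ge(b-o_P(1))D$. Letting $b\uparrow p$ proves Theorem 3.1(ii). ∎

## C Proof of Theorems 3.1(i) and 3.2

Call a pair $(i,j)$ *correct* if
$$\big||\hat\theta_i-\hat\theta_j|-|\theta_i-\theta_j|\big|\le2\epsilon\alpha.$$
Any two nodes recovered under the same isometry form a correct pair.

Given a partition of $\mathcal A$, form the *cut covariance* $\Sigma_0$ from $\Sigma$ by setting to zero the covariances between entries whose first nodes lie in different parts. Then
$$d_{\rm TV}\big(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma_0)\big)\le2\sigma^{-2}\|\Sigma-\Sigma_0\|_F.\tag{7}$$
To verify this, put $x=\sigma^{-2}\|\Sigma-\Sigma_0\|_F$. We may assume $x<1/2$. Since $\Sigma_0\succeq\sigma^2\mathbf I$, the eigenvalues $\lambda_t$ of $\Sigma_0^{-1/2}(\Sigma-\Sigma_0)\Sigma_0^{-1/2}$ satisfy $\sum\lambda_t^2\le x^2$. The Kullback–Leibler divergence is $\frac12\sum(\lambda_t-\log(1+\lambda_t))\le x^2/2$, and Pinsker's inequality gives (7).

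### C.1 Small Clusters

Fix $\delta>0$ and an integer $M\ge1$. Link two active nodes when their inputs are within $(1+\delta)\rho$. In this subsection, "connected" refers to these links, and a *cluster* is a connected component.

Suppose $\mathcal E$ holds and $U$ is a cluster with $|U|\le M$. At most $M(2a\log\ell)^{K-1}$ entries have their first node in $U$. For the partition $\{U,\mathcal A\setminus U\}$ and $0<\eta<2$, (4) and (5) give
$$\|\Sigma-\Sigma_0\|_F^2\le2M(2a\log\ell)^{K-1}\cdot C_\eta\ell^K\cdot a^{-(1-\eta/2)(1+\delta)^\gamma(K-1)+o(1)}.$$
Choose $\eta$ so that $(1-\eta/2)(1+\delta)^\gamma>1$. By (7),
$$d_{\rm TV}\big(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma_0)\big)\le\Delta_\alpha\tag{8}$$
for a deterministic $\Delta_\alpha\to0$.

**Lemma C.1.** *Let $\mathcal C\subseteq\mathcal A$ be $\mathcal F$-measurable, and let $\mathcal C_M$ consist of its nodes whose clusters have size at most $M$. Let $Z$ count the pairs $(i,U)$ such that $i\in\mathcal C\cap U$, the set $U\subseteq\mathcal A$ is connected, and $|U|\le M$. Suppose $\mathbb EZ=O(t_\alpha)$ with $t_\alpha\to\infty$. Then $\Lambda_\epsilon(\mathcal C_M)=o_P(t_\alpha)$ for every estimator and every $\epsilon\to0$.*

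*Proof.* Condition on $\mathcal F$. Fix $i\in\mathcal C$, a set $U\ni i$ with $|U|\le M$, and $j\in\mathcal C\setminus U$. Let $\mathbb P^U$ be the law in which the locations are drawn as before, but the values use the cut covariance for $\{U,\mathcal A\setminus U\}$. By (8),
$$\mathbb P(\mathcal E,\ U\text{ is a cluster},\ (i,j)\text{ correct})\le\mathbb P^U(U\text{ connected},\ (i,j)\text{ correct})+\Delta_\alpha\mathbb P(U\text{ connected}).$$

Under $\mathbb P^U$, condition further on the differences $\theta_l-\theta_i$ for $l\in U$, on the locations outside $U$, and on $y$. The cut covariance does not change when $U$ is translated. Hence $\theta_i$ is uniform on the positions for which $U$ fits in $\Omega$. If $U$ is connected, these positions form a box with sides at least $\alpha-M(1+\delta)\rho\ge\alpha/2$.

The estimates are now fixed. Correctness confines $\theta_i$ to a spherical shell about $\theta_j$ of thickness at most $4\epsilon\alpha$. Its intersection with $\Omega$ has volume at most $C\epsilon\alpha^d$. The right side of the last display is therefore at most $(C\epsilon+\Delta_\alpha)\mathbb P(U\text{ connected})$.

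Let $X$ count the correct pairs in $\mathcal C_M\times\mathcal C$ whose nodes lie in different clusters. Summing over $i,U,j$, and using $|\mathcal C|\le Z$, gives
$$\mathbb E[X1_{\mathcal E}\mid\mathcal F]\le(C\epsilon+\Delta_\alpha)\,|\mathcal C|\,\mathbb E[Z\mid\mathcal F]=o_P(t_\alpha^2).$$
Thus $X=o_P(t_\alpha^2)$. Finally, $\Lambda_\epsilon(\mathcal C_M)^2\le X+M\Lambda_\epsilon(\mathcal C_M)$. ∎

### C.2 Nodes Above the Critical Height

Take log inputs, $R/(\gamma m)<b<1$, and $\delta=M=1$. Let
$$\mathcal C=\{i\in\mathcal A:z_i\ge0,\ \ell^b<h_i\le H\}.$$
By Lemma A.2, $|\mathcal C|=(1-b+o_P(1))a\log\ell$.

Since $\rho=o(\ell^b)$, every point $(\theta',z')$ within $2\rho$ of the input of such a node has $\sum_rz'_r\ge\ell^b/2$. By Lemma A.1(1), this ball has intensity mass at most $C\rho^R\ell^{-bm}=o(1)$. The Mecke formula gives $\mathbb E|\mathcal C\setminus\mathcal C_1|=o(a\log\ell)$. Apply Lemma C.1 with $Z=|\mathcal C|$ and $t_\alpha=a\log\ell$ to obtain
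$$\Lambda_\epsilon(\mathcal A)\le D-|\mathcal C_1|+\Lambda_\epsilon(\mathcal C_1)=(b+o_P(1))D.$$
Letting $b\downarrow R/(\gamma m)$ proves Theorem 3.1(i) when $0<p<1$. The case $p=1$ is trivial.

For Theorem 3.2, Lemma A.2 shows that $(1-b+o_P(1))a\log\ell$ active nodes have height greater than $\ell^b$. Hence $I\in\mathcal C_1$ w.h.p. In particular, $I$ is regular and occurs in at least $n_0=a^{K-1-o(1)}$ entries.

Let $Y$ denote all the conditioning information in the theorem. Cut the covariance along $\{\{I\},\mathcal A\setminus\{I\}\}$. By (8), this changes the law of $(\theta_I,Y)$ in total variation by at most
$$\mathbb P(\mathcal E^c)+\mathbb P(I\notin\mathcal C_1)+\Delta_\alpha=o(1).$$
After the cut, $\theta_I$ is uniform and independent of $Y$. The marginal of $Y$ also changes by $o(1)$. So the true joint law is within $o(1)$ of the product of the uniform law and the true law of $Y$. This distance equals the expected total variation distance in the theorem. ∎

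### C.3 One Location Factor

It remains to prove Theorem 3.1(i) for $d<\gamma$, that is, $d=1<\gamma$. Here $a=\alpha$, and the argument covers both kinds of input. Condition on $\mathcal F$, and assume $D\ge a$ and $D_k\le2a\log\ell$ for all $k$, which holds w.h.p. The estimates below are uniform under this conditioning.

**Step 1: cutting the line.** By (4), we can choose $L=C\rho$ with $\sup_{s\ge L}\kappa(s)\le a^{-2K}$. Split the ordered active locations into blocks $B_1,\dots,B_n$ at every spacing of length at least $L$. For this partition,
$$\|\Sigma-\Sigma_0\|_F\le|\mathcal S|a^{-2K}\le(2a\log\ell)^Ka^{-2K}\to0.$$
By (7), we may assume that the values are drawn with covariance $\Sigma_0$.

**Step 2: the pieces are short.** For $t<n$, let *piece* $t$ be the half-open interval from the first node of $B_t$ to the first node of $B_{t+1}$, and let $\lambda_t$ be its length. We claim that
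$$\max_t\lambda_t=o_P(a),\qquad \sum_t\lambda_t=a-o_P(a).\tag{9}$$
The active locations can be coupled to lie, w.h.p., inside a Poisson process of rate $3\log\ell$. In that process, disjoint intervals of length $L$ are independently empty with probability $e^{-3L\log\ell}$. This is $a^{-o(1)}$ because $\gamma>1$.

Fix $q$ and divide $[0,a]$ into $q$ equal cells. W.h.p., each cell contains both an active location and an empty interval of length $L$. Then no block, and no empty stretch, covers a whole cell. Each piece has length at most $4a/q$, and the part of $[0,a]$ outside the pieces has length at most $6a/q$. Since $q$ is arbitrary, (9) follows.

**Step 3: shuffling.** Give the pieces independent uniform keys $\xi_t\in[0,1]$. Rearrange them in order of their keys, leaving the last block in place, and call the new locations $\theta'$.

For fixed $n$ and a fixed permutation, this operation is a bijection of the configurations with $n$ blocks. It only permutes the order of the labels and the spacings, so it preserves Lebesgue measure. It also preserves the blocks and all differences within them, and hence $\Sigma_0$. Therefore $(\theta',y)$ has the same law as $(\theta,y)$.

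Fix distinct $i,j\in\mathcal A$. Their locations are independent and uniform, so by (9) they lie in distinct pieces $t,t'$ w.h.p. The new left endpoint of piece $t$ is
$$\min_{l\in\mathcal A}\theta_l+\sum_{s\ne t}\lambda_s1\{\xi_s<\xi_t\}.$$
Given $(\theta,y,\xi_t)$, this has mean $a\xi_t+o_P(a)$ and variance at most $a\max_s\lambda_s=o_P(a^2)$. Hence
$$|\theta'_i-\theta'_j|=a|\xi_t-\xi_{t'}|+o_P(a).$$
Given $(\theta,y)$, the estimates are fixed, while $|\xi_t-\xi_{t'}|$ has density at most 2. So $(i,j)$ is correct for $\theta'$ with probability $o(1)$. By equality in law, the same holds for $\theta$.

Summing over pairs gives $\mathbb E[\Lambda_\epsilon(\mathcal A)(\Lambda_\epsilon(\mathcal A)-1)\mid\mathcal F]=o(D^2)$. Thus $\Lambda_\epsilon(\mathcal A)=o_P(D)$, which completes the proof of Theorem 3.1(i). ∎

## D Proof of Theorem 3.3

The assumptions give $1/\gamma<p=R/(\gamma m)<1$. Put $h_*=((m-1)!\,\rho^R)^{1/m}$. Then $h_*$ has order $\ell^p$ and $\beta_i=(h_*/h_i)^m$.

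**Step 1: scaling.** Consider all nodes with $\beta_i\in[\beta_-,\beta_+]$. Those that violate $z\ge0$ have expected number $o(a)$, because $g$ has finite mass outside the orthant and $h_*\to\infty$. For the others, write $(\theta,z)=(\alpha\vartheta,h_*\zeta)$. By Lemma A.1, their intensity divided by $a$ converges boundedly, almost everywhere, to
$$(m-1)!\,\|\zeta\|_1^{-m}\,d\vartheta\,d\zeta.\tag{10}$$
The image of (10) under $\beta=\|\zeta\|_1^{-m}$ is $d\beta/(m\beta)$.

The number of nodes in the window is Poisson, so after division by $a$ it is bounded in $L^2$. Events of vanishing probability therefore change the expectations below by only $o(a)$. These nodes are regular, hence all active w.h.p. This proves the formula for $\mathbb E|\mathcal W|$.

**Step 2: impossibility.** Fix $\delta>0$ and $M$, and let $\mathcal C=\{i\in\mathcal W:z_i\ge0\}$. A connected set of size at most $M$ that contains $i$ lies within $M(1+\delta)\rho$ of $u_i$. For a node added at $u_i$, the number $N$ of other nodes in that ball is Poisson, with uniformly bounded mean by Lemma A.1(1). There are at most $(1+N)^M$ such sets. The Mecke formula gives $\mathbb EZ=O(a)$, so Lemma C.1 and Step 1 give $\mathbb E\Lambda_\epsilon(\mathcal C_M)=o(a)$.

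Let $\Theta_M(\beta)$ be the probability that the component of the origin in the homogeneous model has more than $M$ points. This event depends only on a bounded ball. Fix $\vartheta\in(0,1)^d$ and $\zeta>0$, and measure length in units of $(1+\delta)\rho$. By Lemma A.1(2), the intensity around $(\alpha\vartheta,h_*\zeta)$ converges locally uniformly to $(1+\delta)^R\beta$. The Poisson laws on that ball therefore converge in total variation. Including inactive nodes only enlarges clusters, so the Mecke formula and (10) give
$$\limsup\frac{\mathbb E\Lambda_\epsilon(\mathcal W)}a\le\limsup\frac{\mathbb E|\mathcal C\setminus\mathcal C_M|}a\le\frac1m\int_{\beta_-}^{\beta_+}\Theta_M\big((1+\delta)^R\beta\big)\frac{d\beta}\beta.$$
Let $M\to\infty$ and then $\delta\to0$. The measure $d\beta/\beta$ is scale invariant, so no continuity of $\Theta$ is needed. This proves the upper bound.

**Step 3: paths to low heights.** We use the following result of Penrose and Pisztora (1996); see Penrose (2003, Proposition 10.13).

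> Let $R\ge2$ and $\beta'>\beta_c$. There is $c>0$ such that, for all large $s$, the following has probability at least $1-e^{-cs}$. The graph joining points at distance at most one, in a Poisson process of intensity $\beta'$ on a cube of side $s$ in $\mathbb R^R$, has a component that comes within distance one of every face, and every other component has sup-norm diameter at most $s/10$.

We call this component the *main component* of the cube.

Fix $0<\delta<1$ and $b\in(1/\gamma,p)$, and take $V_\theta$ and $E_\theta$ from Appendix B. Call node $i$ *linked* if $E_{\theta_i}$ occurs and a chain of regular nodes leads from $i$ into $V_{\theta_i}$, with steps at most $(1-\delta)\rho$ and locations within $\ell\rho/2$ of $\theta_i$. By Lemmas B.1 and B.3, all linked nodes belong to $\mathcal G$ w.h.p.

Add a node at $(\alpha\vartheta,h_*\zeta)$, with $\vartheta\in(0,1)^d$ and $\zeta>0$ fixed, and put $\beta'=(1-\delta)^{R+1}\|\zeta\|_1^{-m}$. We claim that, if $\beta'\ne\beta_c$, the node is linked with probability at least $\Theta(\beta')-o(1)$. Only the case $\beta'>\beta_c$ needs proof.

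Measure length in units of $(1-\delta)\rho$, and set $s=(\log\ell)^2$. Let $Q_0$ be the cube of side $s$ centered at the added node. Obtain $Q_1,\dots,Q_n$ by repeatedly lowering one $z$-coordinate of the center by $s/2$, until all its $z$-coordinates lie in $[s,3s/2)$. Then $n=O(\ell)$, and for large $\alpha$ we have $Q_n\subseteq V_{\alpha\vartheta}$. All locations in these cubes lie in $\Omega$ and, in the original units, within $\ell\rho/2$ of $\alpha\vartheta$.

On the union of the cubes, in the original units, $\min_rz_r\to\infty$ and
$$\|z\|_1\le(1+o(1))h_*\|\zeta\|_1\le H.$$
So all nodes there are regular. By Lemma A.1(2), their intensity in the rescaled units is eventually at least $\beta'$. We can therefore couple them to contain the restriction of a homogeneous Poisson process of intensity $\beta'$.

For this homogeneous process, the quoted event holds in every $Q_t$ with probability at least $1-O(\ell e^{-cs})=1-o(1)$. The main component of $Q_t$ contains a path between the two faces perpendicular to the next shift. A subpath of sup-norm diameter at least $s/2-2$ lies in the half cube $Q_t\cap Q_{t+1}$. It must belong to the main component of $Q_{t+1}$. Thus all the main components are connected to each other.

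With probability $\Theta(\beta')$, the added node lies in an infinite component of the homogeneous process. One of its neighbors then starts a path inside $Q_0$, avoiding the added node, of sup-norm diameter at least $s/2-2$. That neighbor belongs to the main component of $Q_0$, so the added node is connected to a node of $Q_n$. Since $\mathbb P(E_{\alpha\vartheta})\to1$, the claim follows.

**Step 4: counting.** By Lemma B.2, the Mecke formula, (10) and Fatou's lemma, the algorithm satisfies
$$\liminf\frac{\mathbb E\Lambda_\epsilon(\mathcal W)}a\ge\frac1m\int_{\beta_-}^{\beta_+}\Theta\big((1-\delta)^{R+1}\beta\big)\frac{d\beta}\beta.$$
The single value of $\beta$ excluded in Step 3 does not affect the integral. Neither the algorithm nor $\epsilon_\alpha$ depends on $\delta$. Letting $\delta\to0$ completes the proof. ∎
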